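# A Trade-Off Between Size and Strength for Constraint Selection in RLT Relaxations of Nonconvex Quadratic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-level Reformulation-Linearization Technique (RLT) bounds a quadratic program over a polytope with $n$ variables and $m$ constraints by using all $m(m+1)/2$ products of pairs of constraints. We ask how much is lost if only $N$ products are allowed, where the factors may be implied constraints and may depend on the objective. The loss is the factor by which the distance from the bound to the maximum of the objective increases. There is no loss when $N\ge m$. For $Cn\le N\le\min\{m/6,n^2\}$, where $C$ is an absolute constant, we show that the worst-case loss of the best selection is $n/\sqrt N$, up to logarithmic factors. The same law holds when the relaxations include the semidefinite constraint. For centrally symmetric polytopes, however, that constraint permits a loss of only $1+\varepsilon$ with $O(n/\varepsilon^2)$ products. The upper bounds are existence results, obtained from optimal multipliers of the full relaxation.

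**Key words:** Nonconvex quadratic programming, reformulation-linearization technique, constraint selection, surrogate constraints, sparsification, discrepancy.

## 1. Introduction

Consider the problem

$$\text{QP}:\quad \text{Minimize } f(x)\quad\text{subject to}\quad x\in P\equiv\{x\in\mathbb R^n: h_i(x)\ge0,\ i=1,\dots,m\},$$

where $f$ is a nonconstant quadratic function, the $h_i$ are affine, and $P$ is bounded and has a nonempty interior. The first-level RLT relaxation imposes all the inequalities $h_ih_j\ge0$ and replaces each monomial $x_kx_l$ by a new variable.

Sherali and Tuncbilek (1995) proved that this relaxation is invariant under affine transformations, and that products of implied constraints cannot tighten it. To reduce its size, they proposed a selection rule based on the eigenstructure of $f$, which removed 18–30% of the products in their tests at little cost. They also added convex quadratic constraints. Their work raises the question of how far any selection rule can go, with or without such convex constraints.

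Later work has exploited particular structures. Adams, Forrester and Glover (2004) surrogated RLT constraints by optimal multipliers to obtain concise linearizations of mixed 0-1 quadratic programs. Sherali, Dalkiran and Liberti (2012) used equality constraints to reduce the relaxation, and Dalkiran and Sherali (2013) filtered bound-factor products according to the monomials present. Bestuzheva, Gleixner and Achterberg (2025) developed fast separation routines. Anstreicher (2009) studied the combination of RLT with a semidefinite constraint, and Qiu and Yıldırım (2023) analyzed the polyhedral structure of the full relaxation. We know of no earlier result that relates the number of products to the strength of the bound over general polytopes. Carathéodory's theorem says nothing below about $n^2/2$ products.

We determine this relation up to logarithmic factors. The loss with $N$ products is of order $n/\sqrt N$, from a constant multiple of $n$ products up to $\min\{m/6,n^2\}$. Three consequences deserve mention.

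First, $O(n)$ products always retain the bound within a factor $O(\sqrt n\log n)$, however large $m$ is. Implied constraints are essential for this, although they add nothing to the full relaxation.

Second, there is an abrupt threshold at about one product per constraint. When $m$ is a large constant multiple of $n$, some $m$ products always reproduce the full bound, while every choice of $m/6$ products may lose a factor of order $\sqrt{n/\log n}$.

Third, a constant loss can require $\Omega(n^2)$ products, even for a separable concave problem that the full relaxation solves exactly.

Section 2 states the main result, and Section 3 gives examples. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats symmetric polytopes.

## 2. Reduced RLT Relaxations

Call an affine function a *factor* if it is nonnegative on $P$. By linear programming duality and the boundedness of $P$, the factors, including the constant 1, are exactly the nonnegative combinations of $h_1,\dots,h_m$. A *product* is a product of two factors, and a *selection* is a finite set $\mathcal S=\{s_rt_r\}$ of products. Let $[\cdot]_\ell$ denote linearization, in which $xx^t$ is replaced by a symmetric matrix $W$. The reduced relaxation is

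$$\text{RLT}(\mathcal S):\quad\text{Minimize } [f]_\ell\quad\text{subject to}\quad x\in P,\quad [s_rt_r]_\ell\ge0\ \ \forall r .$$

Let $v(\mathcal S)$ be its value. Let $v^+(\mathcal S)$ be the value when $W\succeq xx^t$ is added. This constraint implies the convex constraints of Sherali and Tuncbilek (1995) in every coordinate system. Write $v$ and $v^+$ for the values obtained from all the products $h_ih_j$.

A number $\gamma$ satisfies $\gamma\le v^+(\mathcal S)$ if and only if

$$f-\gamma=\sum_r\lambda_rs_rt_r+s_0+\sigma,\tag{1}$$

where $\lambda\ge0$, $s_0$ is a factor, and $\sigma$ is a sum of squares of affine functions. This is conic duality, since the moments of the uniform distribution on $P$ give a Slater point. The same equivalence holds for $v(\mathcal S)$ with $\sigma=0$.

As in Vavasis (1992), we use $f_{\max}=\max_Pf$ as the reference value, so that the comparison is unaffected by scaling $f$ or adding a constant. The *loss* of $\mathcal S$ is

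$$\frac{f_{\max}-v(\mathcal S)}{f_{\max}-v}\ \ge 1 .$$

Let $L(n,m,N)$ be the supremum, over problems with $n$ variables and at most $m$ constraints ($m>n$), of the infimum of the loss over selections of at most $N$ products. Define $L^+(n,m,N)$ in the same way from $v^+(\mathcal S)$ and $v^+$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and logarithms are natural.

**PROPOSITION 1.** *The following statements hold for $L=L(n,m,N)$, and also for $L=L^+(n,m,N)$.*

*(a) If $N\ge\min\{m,(n+1)(n+2)/2\}$, then $L=1$.*

*(b) If $Cn\le N\le n^2$, then $L\le Cn\log n/\sqrt N$.*

*(c) If $Cn\le N\le\min\{m/6,n^2\}$, then $L\ge cn/\sqrt{N\log n}$.*

*(d) If $N\ge n\ge6$ and $m\ge n^2$, then $L\ge n/(48\sqrt N)$.*

Part (a) is elementary. In an optimal identity (1) for the full relaxation, write $\sum_{i,j}\lambda_{ij}h_ih_j=\sum_ih_i(\sum_j\lambda_{ij}h_j)$, which is a sum of $m$ products. This is the surrogation idea of Adams, Forrester and Glover (2004). The other count follows from Carathéodory's theorem in the space of quadratic polynomials. Parts (b), (c) and (d) follow from Propositions 5, 8 and 6, respectively.

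**REMARK 1.** If $N<n$, the loss is infinite for $f=-\|x\|^2$. Indeed, all the $s_r$ are then constant along some line. The right-hand side of (1) is convex along that line, so (1) cannot hold.

## 3. Illustrative Examples

Sherali and Tuncbilek (1995) minimize $f=-(x_1-12)^2-x_2^2$ over the pentagon defined by the factors $x_1$, $x_2$, $24-x_1$, $s_1=48+6x_1-8x_2$ and $s_2=120-3x_1-8x_2$. Their 15 products give $v=-216$. Three products involving implied factors give the same bound:

$$f+216=x_2(12-x_2)+\tfrac1{16}x_1s_2+\tfrac1{16}(24-x_1)(7x_1+s_1).$$

To see that implied factors are necessary, take a simplex with barycentric coordinates $x_0,\dots,x_n$, and let $f=-\sum_ix_i^2$. Since $f+1=\sum_{i\ne j}x_ix_j$, the full relaxation is exact.

Now delete a single product $x_ix_j$ with $i\ne j$. Starting at the barycenter, add $\pm\theta$ to $x_i$ and $\mp\theta$ to $x_j$, with a random sign. The moments of this random point satisfy all the remaining constraints and $W\succeq xx^t$, while the objective tends to $-\infty$ as $\theta$ grows. Thus none of these $n(n+1)/2$ products can be deleted. In contrast, the $n+1$ products $x_i(1-x_i)$ already give the exact bound.

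## 4. Construction of a Selection

We first round the multipliers of the full relaxation so that they become equal. We then merge the resulting products in random groups. Finally, we cancel the errors of both operations exactly, using $O(n)$ further products.

Besides standard probabilistic inequalities (Tropp, 2012; Vershynin, 2018), we use two published results.

**(S)** *Let $B_k$ be finitely many positive semidefinite matrices of order $n$, let $w_k\in\mathbb R^{n+1}$, and let $0<\varepsilon\le1/2$. There are weights $t_k\ge0$, at most $Cn/\varepsilon^2$ of them nonzero, such that $\sum t_kw_k=\sum w_k$ and*
$$(1-\varepsilon)\sum B_k\preceq\sum t_kB_k\preceq(1+\varepsilon)\sum B_k.$$

This is the matrix sparsification theorem with linear side constraints of Lau, Wang and Zhou (2025). It builds on Batson, Spielman and Srivastava (2012) and Reis and Rothvoss (2020).

**(R)** *Let $w_k\in\mathbb R^D$ be finitely many vectors with $\|w_k\|_2\le1$, and let $t_k\ge0$. There are integers $n_k\ge0$ such that $\|\sum(n_k-t_k)w_k\|_\infty\le C\sqrt{\log 2D}$.*

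This combines the discrepancy bound of Banaszczyk (1998) with the rounding theorem of Lovász, Spencer and Vesztergombi (1986).

The hypothesis $Cn\le N\le n^2$ allows us to assume that $n$ is large.

### 4.1. Centering the Multipliers

Choose affine coordinates in which the ellipsoid of largest volume contained in $P$ is the unit ball. The polar set
$$A=\{a: a^tx\le1\ \ \forall x\in P\}$$
is then contained in the unit ball. Every nonzero factor is a positive multiple of $1-a^tx$ for some $a\in A$. By the theorem of John (1948), there is a finitely supported random vector $u\in A$ with

$$Eu=0,\qquad Euu^t=I/n.\tag{2}$$

**PROPOSITION 2.** *Let $F$ be a sum of products with $F\le1$ on $P$. There is a finitely supported random pair $(a,b)\in A\times A$ such that $a$ and $b$ have the same distribution, $Ea=0$, and $F(x)-5x^t(Eab^t)x$ is an affine function of absolute value at most 5 on $P$.*

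*Proof.* Write $F=\sum_k\lambda_k(1-a_k^tx)(1-b_k^tx)$, splitting each term equally between the two orders of its factors. Then
$$F=F(0)-2w^tx+x^t\Big(\sum\lambda_ka_kb_k^t\Big)x,$$
where $F(0)=\sum\lambda_k\le1$ and $w=\sum\lambda_ka_k=\sum\lambda_kb_k$. For $x\in P$, we have
$$-2w^tx=4F(x/2)-F(x)-3F(0),$$
so $|w^tx|\le2$. In particular, $-w/2\in A$.

Append the pairs $(-w/2,0)$ and $(0,-w/2)$ with weight 2 each, and the pair $(0,0)$ with weight $1-F(0)$. Dividing all the weights by 5 gives the required distribution. ■

### 4.2. A Set of Correcting Factors

**PROPOSITION 3.** *Let $(a,b)$ be as in Proposition 2. There are $d\le Cn$ points $\phi_i\in A$ and probabilities $\nu_i$ such that $\sum\nu_i\phi_i=0$ and $S=\sum\nu_i\phi_i\phi_i^t$ is nonsingular, and such that the linear functions $K_i(w)=\phi_i^tS^{-1}w$ satisfy*

$$|K_i(w)|\le16n,\qquad\sum_iK_i(w)^2\le Cn^2\log n\qquad\forall w\in A,\tag{3}$$

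$$EK_i(a)^2=EK_i(b)^2\le256n.\tag{4}$$

*Proof.* Let $\omega$ be distributed as the equal mixture of $a$ and $u$, and put $\Sigma=E\omega\omega^t$. Then $E\omega=0$ and $Eaa^t\preceq2\Sigma$. By (2), $w^t\Sigma^{-1}w\le2n$ for all $w\in A$. By Carathéodory's theorem, we may assume that $\omega$ takes at most $(n+1)^2$ values, without changing its first two moments.

Draw $q=\lceil Cn\log n\rceil$ independent copies $\omega_j$, and let $\bar\omega$ be their average. By the matrix Chernoff inequality, with probability at least $3/4$,
$$\tfrac12\Sigma\preceq\frac1q\sum_j\omega_j\omega_j^t\preceq2\Sigma .$$
For each possible value $w$ of $\omega$, the variables $w^t\Sigma^{-1}\omega_j$ have mean zero, and their variances and absolute values are at most $2n$. By Bernstein's inequality and a union bound, with probability at least $3/4$ we have $|w^t\Sigma^{-1}\bar\omega|\le1$ for all such $w$.

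Fix a sample with both properties. The identity
$$-\bar\omega=E\big[(1-\omega^t\Sigma^{-1}\bar\omega)\,\omega\big]$$
expresses $-\bar\omega$ as a convex combination of points of $A$. Hence $-\bar\omega\in A$.

Give mass $1/(2q)$ to each $\omega_j$ and mass $1/2$ to $-\bar\omega$. This distribution has mean zero and second moment matrix at least $\Sigma/4$. Apply (S) with $\varepsilon=1/2$, preserving the mass and the mean. We obtain $d\le Cn$ of these points, with probabilities $\nu_i$, such that $S\succeq\Sigma/8$.

It follows that $w^tS^{-1}w\le16n$ on $A$, and that $Eaa^t\preceq16S$. These give the first part of (3), and (4). Since $\bar\omega\bar\omega^t\preceq2\Sigma$, we also have
$$\sum_i\phi_i\phi_i^t\preceq(2q+2)\Sigma\preceq32qS,$$
which gives the second part of (3). ■

These points correct errors in two ways. If a vector $w$ satisfies $|K_i(w)|\le\tau$ for all $i$, then $\tau\mp w^tx=\sum_i\nu_i(\tau\pm K_i(w))(1-\phi_i^tx)$. Therefore

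$$|w^tx|\le\tau\quad\text{on }P.\tag{5}$$

Next, let $X$ be a matrix for which the numbers $\kappa_{ij}=\phi_i^tS^{-1}XS^{-1}\phi_j$ satisfy $|\kappa_{ij}|\le\tau$. Since $\sum_i\nu_i\kappa_{ij}=\sum_j\nu_j\kappa_{ij}=0$, we have

$$\tau+x^tXx=\sum_{i=1}^d\nu_i(1-\phi_i^tx)\Big[\sum_{j=1}^d\nu_j(\tau+\kappa_{ij})(1-\phi_j^tx)\Big].\tag{6}$$

The right-hand side is a sum of $d$ products.

### 4.3. Rounding and Merging the Products

The next result controls the cross terms created by merging.

**PROPOSITION 4.** *Assign each index $k$ independently and uniformly to a group $r(k)\in\{1,\dots,R\}$, where $R\le n^2$. Let $\alpha$ and $\beta$ be finite real sequences with Euclidean norms at most $B_2$ and maximum norms at most $B_\infty$. Put $p=\log n$ and*
$$Z=\sum_{k\ne l}\alpha_k\beta_l\big(\mathbf 1[r(k)=r(l)]-1/R\big).$$
*Then $\|Z\|_{L_p}\le C\,(pB_2^2/\sqrt R+p^2B_\infty^2)$.*

*Proof.* Let $\eta_k=e_{r(k)}-\mathbf 1/R\in\mathbb R^R$. These vectors are independent, have mean zero and norm at most 1, and $Z=\sum_{k\ne l}\alpha_k\beta_l\eta_k^t\eta_l$.

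We use the standard decoupling argument. For a uniformly random set $J$ of indices,
$$Z=4E_J\Big(\sum_{k\in J}\alpha_k\eta_k\Big)^t\Big(\sum_{l\notin J}\beta_l\eta_l\Big).$$
For fixed $J$, the second sum can be formed from independent copies $\eta'_l$. By Jensen's inequality, restoring the omitted terms to both sums cannot decrease the $L_p$ norm. Hence
$$\|Z\|_{L_p}\le4\Big\|\sum_k\alpha_kY_{r(k)}\Big\|_{L_p},\qquad Y=\sum_l\beta_l\eta_l'.$$

The coordinates of $Y$ sum to zero. Conditionally on $Y$, Bernstein's inequality therefore bounds the norm on the right by
$$C\big(\sqrt p\,B_2\|Y\|_2/\sqrt R+pB_\infty\|Y\|_\infty\big).$$
By symmetrization and the Kahane–Khintchine inequality, the $L_p$ norm of $\|Y\|_2$ is at most $C\sqrt p\,B_2$. By Bernstein's inequality for each coordinate, and since $R^{1/p}\le e^2$, the $L_p$ norm of $\|Y\|_\infty$ is at most $C(\sqrt p\,B_2/\sqrt R+pB_\infty)$. The result follows because
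$$p^{3/2}B_\infty B_2/\sqrt R\le p^2B_\infty^2+pB_2^2/R.\qquad■$$

**PROPOSITION 5.** *Let $Cn\le N\le n^2$ and $\rho=n\log n/\sqrt N$. If $F$ is a sum of products and $F\le1$ on $P$, then $F+C\rho$ is a sum of at most $N$ products and one factor.*

*Proof.* Take $(a,b)$ and $K=(K_1,\dots,K_d)$ from Propositions 2 and 3. We may assume that $d\le N/2$. Put $M=\lceil N\rho\rceil$ and $R=\lfloor N/2\rfloor$, and note that $1\le\rho\le n$.

*Rounding.* Let $\xi=(n,K(a),K(b))\in\mathbb R^{2d+1}$. By (3), the Frobenius norm of $\xi\xi^t$ is at most $Cn^2\log n$. Apply (R) to the possible values of $\xi\xi^t$, taking for the $t_k$ the probabilities of the values of $(a,b)$ multiplied by $M$. This yields a list of pairs $(a_k,b_k)$, with repetitions allowed, such that every entry of
$$\frac1M\sum_k\xi_k\xi_k^t-E\xi\xi^t$$
has absolute value at most $Cn^2(\log n)^{3/2}/M\le C\rho$. In particular,

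$$\Big|\frac1M\sum_kK_i(a_k)K_j(b_k)-EK_i(a)K_j(b)\Big|\le C\rho.\tag{7}$$

Let $\mathcal F$ consist of the constant sequence $(1)_k$ and the $2d$ sequences $(K_i(a_k))_k$ and $(K_i(b_k))_k$. The first row and the diagonal of the same matrix, together with $Ea=Eb=0$, (3) and (4), show that each $\alpha\in\mathcal F$ satisfies

$$\Big|\sum_k\alpha_k\Big|\le CM,\qquad\|\alpha\|_2^2\le CMn,\qquad\|\alpha\|_\infty\le16n.\tag{8}$$

*Merging.* Split the list at random into groups $I_1,\dots,I_R$. For $\alpha,\beta\in\mathcal F$, and with $Z$ as in Proposition 4,
$$\sum_r\Big(\sum_{k\in I_r}\alpha_k\Big)\Big(\sum_{k\in I_r}\beta_k\Big)=\Big(1-\frac1R\Big)\sum_k\alpha_k\beta_k+\frac1R\Big(\sum_k\alpha_k\Big)\Big(\sum_k\beta_k\Big)+Z .$$
By Proposition 4 and (8),
$$\|Z\|_{L_p}/M\le C\big(n\log n/\sqrt R+n^2\log^2n/M\big)\le C\rho.$$
There are at most $Cn^2$ pairs $(\alpha,\beta)$, and $p=\log n$. Hence the expected maximum of $|Z|/M$ over these pairs is also at most $C\rho$. Using (8) for the other terms, we can fix a partition such that

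$$\Big|\frac1M\sum_r\Big(\sum_{k\in I_r}\alpha_k\Big)\Big(\sum_{k\in I_r}\beta_k\Big)-\frac1M\sum_k\alpha_k\beta_k\Big|\le C\rho\qquad\forall\alpha,\beta\in\mathcal F.\tag{9}$$

Now form the following sum of $R$ products:
$$G=\frac1M\sum_{r=1}^R\Big(\sum_{k\in I_r}(1-a_k^tx)\Big)\Big(\sum_{k\in I_r}(1-b_k^tx)\Big)=g_0-g^tx+x^tXx,$$
where $X=M^{-1}\sum_r(\sum_{I_r}a_k)(\sum_{I_r}b_k)^t$. Taking one or both sequences in (9) to be constant, and using (8), we obtain $|g_0|\le C\rho$ and $|K_i(g)|\le C\rho$ for all $i$. By (5), $|g_0-g^tx|\le C\rho$ on $P$.

*Correcting.* By (7) and (9), identity (6) applies to the matrix $Eab^t-X$ with $\tau=C\rho$. Adding its $d$ products to $G$ gives a sum of at most $N$ products,
$$G'=g_0+\tau-g^tx+x^t(Eab^t)x.$$
By Proposition 2, $F-5G'$ is affine and is at least $-C\rho$ on $P$. Hence $F-5G'+C\rho$ is a factor. ■

To deduce Proposition 1(b), take an optimal identity (1) for the full relaxation, with $\gamma=v$ or $\gamma=v^+$. Its sum of products is at most $f_{\max}-\gamma$ on $P$. Apply Proposition 5 to this sum divided by $f_{\max}-\gamma$, and keep $\sigma$ unchanged. The resulting selection has loss at most $1+C\rho$.

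## 5. Limits on Every Selection Rule

### 5.1. A Separable Concave Problem

Let $n\ge6$, and let $d$ be the largest power of 2 with $3d\le n$, so that $d>n/6$. Index coordinates by the field $\mathbb F_d$. For each *type* $k=(i,j)\in\mathbb F_d^2$, define $g_k\in\{-1,1\}^d$ by
$$g_k(t)=(-1)^{\operatorname{Tr}(it+jt^3)}.$$
Orthogonality of characters and the bound of Carlitz and Uchiyama (1957) give

$$\frac1{d^2}\sum_kg_kg_k^t=I,\qquad|g_k^tg_l|\le2\sqrt d\quad(k\ne l).\tag{10}$$

Use variables $y,z,z'\in\mathbb R^d$, and let $\bar z$ and $\bar z'$ be the averages of the coordinates of $z$ and $z'$. Restrict the remaining $n-3d$ variables to $[0,1]$. Consider

$$\begin{aligned}\text{Minimize }&-\|y\|^2\\ \text{subject to }&z_i\pm g_k^ty\ge0,\quad z'_j\pm g_k^ty\ge0\qquad\forall k=(i,j),\\&\bar z\le1,\quad\bar z'\le1 .\end{aligned}\tag{11}$$

This problem has at most $n^2$ constraints, and $f_{\max}=0$. Call the $4d^2$ factors that involve $y$ the *main factors*.

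**PROPOSITION 6.** *Problem (11) has optimal value $-1$, and $v=v^+=-1$. If $N\ge n$, every selection of at most $N$ products satisfies $v(\mathcal S)\le v^+(\mathcal S)\le-d/(8\sqrt N)$.*

*Proof.* By (10), the average over $k$ of
$$\tfrac12\big[(z_i-g_k^ty)(z_j'+g_k^ty)+(z_i+g_k^ty)(z'_j-g_k^ty)\big]$$
is $\bar z\bar z'-\|y\|^2$. Adding $(1-\bar z)+\bar z(1-\bar z')$ shows that $v\ge-1$. The feasible point with $y$ a coordinate unit vector and $z=z'=\mathbf 1$ attains $-1$.

Put $\Gamma=d/(8\sqrt N)$, so that $\Gamma\le\sqrt d/8$. We may assume that $\Gamma\ge1$. Work on the affine subspace where $\bar z=\bar z'=1$ and the remaining variables vanish. There, each factor is a nonnegative combination of main factors. Ignore any product with a factor that vanishes on this subspace, and scale the other factors so that their coefficients sum to 1. Let $\alpha_r(k)$ and $\beta_r(k)$ be the total coefficients of type $k$ in $s_r$ and $t_r$.

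Choose a nonempty set $T$ of at most $4\Gamma N$ types that contains every $k$ with $\alpha_r(k)>1/(4\Gamma)$ for some $r$. Define a random point of the subspace as follows. The coordinates of $y$ are independent and uniform on $\pm\sqrt{\Gamma/d}$. Independently of $y$, the pair $(z,z')$ equals $(\mathbf 1,\mathbf 1)$ with probability $1/2$. Otherwise it equals $(de_i,de_j)$, with $(i,j)$ uniform on $T$.

The mean of this point lies in $P$, and its moments satisfy $W\succeq xx^t$. The expected product of two main factors, of types $k$ and $l$, is at least
$$\begin{cases}1/2-2\Gamma/\sqrt d\ \ge\ 1/4&\text{if }k\ne l,\\ 1/2+d^2/(2|T|)-\Gamma\ \ge\ 1/4&\text{if }k=l\in T,\\ 1/2-\Gamma&\text{if }k=l\notin T.\end{cases}$$
Consequently,
$$E[s_rt_r]\ge\frac14-\Gamma\sum_{k\notin T}\alpha_r(k)\beta_r(k)\ge0 .$$
The moments are therefore feasible, and their objective value is $-\Gamma$. ■

**REMARK 2.** The same moments satisfy every product that involves a bound-factor, so such products need not be counted in Proposition 6. The tightest bounds are $|y_t|\le1$ and $0\le z_i,z_j'\le d$. The expected product of $1\pm y_t$ with a main factor is at least $1/2-\Gamma/d>0$. The other bound-factors are nonnegative at the random point and independent of $y$.

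### 5.2. A Bilinear Problem with Few Constraints

Problem (11) has on the order of $n^2$ constraints. We now obtain nearly the same loss with only $6N$ constraints.

Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms of a matrix. Let $\tau_k(B)$ be the Frobenius distance from $B$ to the matrices of rank at most $k$.

**PROPOSITION 7.** *For each $\delta>0$ there is $c_\delta>0$ with the following property. Let $d\ge2$ and $k\ge\delta d$, let $B$ be a fixed matrix with $M$ rows, and let $G$ be a $d\times M$ standard Gaussian matrix. With probability at least $1-2e^{-c_\delta d^2}$, at least $c_\delta d$ singular values of $GB$ are at least $c_\delta\tau_k(B)$.*

*Proof.* Assume that $\tau_k(B)>0$. Reduce the first $k$ singular values of $B$ to the value of the $k$th, obtaining $B'$. This multiplies $B$ on the right by a contraction, so it suffices to treat $X=GB'$. With $t=\|B'\|_F$, we have $t\ge\tau_k(B)$ and $\|B'\|\le t/\sqrt k$.

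The Gaussian Poincaré inequality gives $(E\|X\|_F)^2\ge(d-1)t^2$. Chevet's inequality gives $E\|X\|\le t+t\sqrt{d/k}$. Since $\|X\|_F^2\le\|X\|\,\|X\|_*$, the Cauchy–Schwarz inequality yields $E\|X\|_*\ge2c'dt$, where $c'>0$ depends only on $\delta$.

As functions of $G$, the norms $\|X\|_F$ and $\|X\|_*$ have Lipschitz constants at most $t/\sqrt k$ and $t\sqrt{d/k}$. By Gaussian concentration, with the stated probability,
$$\|X\|_F\le2t\sqrt d\quad\text{and}\quad\|X\|_*\ge c'dt.$$
The singular values below $c't/2$ contribute at most $c'dt/2$ to the nuclear norm. By the Cauchy–Schwarz inequality, there are at least $c'^2d/16$ others. ■

**PROPOSITION 8.** *Let $Cn\le N\le n^2$. There is a bilinear problem with $n$ variables and $6N$ constraints on which every selection of at most $N$ products has loss at least $cn/\sqrt{N\log n}$, both with and without the semidefinite constraint.*

*Proof.* Put $M=3N$, $d=\lfloor n/2\rfloor$ and $x=(y,z)\in\mathbb R^d\times\mathbb R^{n-d}$. Let $U$ and $V$ be independent standard Gaussian matrices of sizes $M\times d$ and $M\times(n-d)$, with rows $a_k^t$ and $b_k^t$. Consider

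$$\begin{aligned}\text{Minimize }&f=\frac1M\sum_{k=1}^M(1-a_k^ty)(1-b_k^tz)\\ \text{subject to }&a_k^ty\le1,\quad b_k^tz\le1\qquad k=1,\dots,M.\end{aligned}\tag{12}$$

*Choice of the data.* The following three properties hold with probability tending to 1 as $n$ grows.

(i) We have $\|U\|,\|V\|\le2\sqrt M$ and $\|a_k\|^2,\|b_k\|^2\le2n$. For $k\ne l$, we have $|a_k^ta_l|,|b_k^tb_l|\le C\sqrt{n\log n}$. These are standard Gaussian tail estimates.

(ii) Every feasible point has $\|y\|,\|z\|\le1$. Indeed, for a unit vector $w$, the half-space $\{a:a^tw\ge1\}$ has Gaussian measure above $0.15$. Since $M\ge Cn$, the $\varepsilon$-net theorem of Haussler and Welzl (1987) shows that every such half-space contains some $a_k$. The same argument applies to the $b_k$.

(iii) Let $q=\lfloor c_0n^2/\log n\rfloor$, where $c_0$ is a small constant. Every matrix $D'$ that is an average of $q$ matrices of the form $\pm e_ke_l^t$ satisfies

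$$\|U^tD'V\|_*\ge cn^{3/2}\tau_d(D').\tag{13}$$

To prove (iii), fix $D'$, and let $V_0$ consist of the first $d$ columns of $V$. By Proposition 7, applied to the transpose, $D'V_0$ has at least $c_1d$ singular values that are at least $c_1\tau_d(D')$. Hence $\tau_k(D'V_0)\ge c\sqrt d\,\tau_d(D')$ for $k=\lceil c_1d/3\rceil$. A second application, with $G=U^t$, gives (13). The total failure probability is at most $4e^{-cd^2}$. There are at most $(2M^2)^q\le e^{Cc_0n^2}$ choices of $D'$, so a union bound proves (iii).

Fix $U$ and $V$ with these properties. Since $f$ is a sum of products, $v^+\ge v\ge0$. By (i), (ii) and the Cauchy–Schwarz inequality, $f_{\max}\le9$.

*Consequences of duality.* Let $|\mathcal S|\le N$. We may assume that $v^+(\mathcal S)$ is finite. Take (1) with $\gamma=v^+(\mathcal S)$, and put $\kappa=1-\gamma$. Expand each $s_r$ and $t_r$ as a nonnegative combination of the $2M$ defining factors. Evaluation at the origin shows that the resulting coefficients of the products $h_ih_j$ sum to at most $\kappa$.

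The terms of $\sum\lambda_rs_rt_r$ that are bilinear in $y$ and $z$ therefore have the form $y^tU^t\Lambda Vz$, where

$$\operatorname{rank}\Lambda\le2N,\qquad\sum_{k,l}|\Lambda_{kl}|\le\kappa.\tag{14}$$

Next, take the expectation of (1) at a centered Gaussian point with covariance $\theta I$, where $\theta=c/\sqrt{n\log n}$. By (i), each product $h_ih_j$ has nonnegative expectation. Also $Ef=1$ and $Es_0\ge0$. Hence $E\sigma\le\kappa$, and the quadratic part of $\sigma$ has trace at most $\kappa/\theta$.

The nuclear norm of an off-diagonal block of a positive semidefinite matrix is at most half the trace of that matrix. Comparing the bilinear terms of (1), and writing $D=I/M-\Lambda$, we obtain

$$\|U^tDV\|_*\le\kappa/\theta.\tag{15}$$

On the other hand, (14) and $d\le N/2$ give

$$\tau_d(D)\ge\tau_{2N+d}(I/M)=\frac{\sqrt{N-d}}{M}\ge\frac1{\sqrt{6M}}.\tag{16}$$

*Sampling.* We connect these estimates to (13) by Maurey's empirical method (Pisier, 1981). Let $\mu=\sum|D_{kl}|$, so that $0<\mu\le1+\kappa$. Draw $q$ independent matrices, each equal to $\mu\operatorname{sign}(D_{kl})e_ke_l^t$ with probability $|D_{kl}|/\mu$. Their average $D'$ has mean $D$, and by (i),
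$$E\|D-D'\|_F^2\le\mu^2/q,\qquad E\|U^t(D-D')V\|_F^2\le4\mu^2n^2/q.$$
By Markov's inequality, some outcome satisfies
$$\|D-D'\|_F\le2\mu/\sqrt q,\qquad\|U^t(D-D')V\|_*\le4\mu n^{3/2}/\sqrt q.$$

Inequality (13) is homogeneous, so it applies to this $D'$. Together with (15) and (16), it gives
$$cn^{3/2}\Big(\frac1{\sqrt{6M}}-\frac{2\mu}{\sqrt q}\Big)\le\frac\kappa\theta+\frac{4\mu n^{3/2}}{\sqrt q}.$$
Both $1/\theta$ and $n^{3/2}/\sqrt q$ are at most $C\sqrt{n\log n}$. Thus $1+\kappa\ge cn/\sqrt{N\log n}$.

Finally, $f_{\max}\ge f(0)=1$ and $v(\mathcal S)\le v^+(\mathcal S)$. Hence both losses are at least $\max\{1,\kappa/9\}\ge(1+\kappa)/10$. ■

**REMARK 3.** Without the semidefinite constraint, the same bound holds for a centrally symmetric polytope with $12N$ constraints. Append $a_k^ty\ge-1$ and $b_k^tz\ge-1$ to (12). Then (14) still holds. Since $\sigma=0$, we have $U^tDV=0$ in place of (15), and the rest of the proof is unchanged.

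## 6. Convexification over Symmetric Polytopes

Proposition 8 and Remark 3 show that neither convexification nor symmetry alone removes the loss. Together they do, and implied factors are then unnecessary.

**PROPOSITION 9.** *Let $P$ be centrally symmetric, and let $0<\varepsilon\le1$. For every $f$, there is a selection of at most $Cn/\varepsilon^2$ of the original products $h_ih_j$ such that*
$$v^+(\mathcal S)\ge v^+-\varepsilon(f_{\max}-v^+).$$

*Proof.* Place the center at the origin, and scale each facet-defining factor $s$ so that $s(0)=1$. Then $2-s$ also defines a facet. Take an optimal identity (1) that uses these factors. Evaluation at the origin gives $\sum\lambda_r\le f_{\max}-v^+$.

Put $p_r=(s_r+t_r)/2$ and $q_r=(s_r-t_r)/2$. Let $\Phi=\sum\lambda_rp_r^2$ and $\Psi=\sum\lambda_rq_r^2$, so that the sum of products is $\Phi-\Psi$. Identify affine functions with their coefficient vectors. Apply (S), with accuracy $\delta=\varepsilon/8$, to the block diagonal matrices $\lambda_r\operatorname{diag}(p_rp_r^t,q_rq_r^t)$, preserving $\sum\lambda_r$. This gives weights $\lambda'_r$, at most $Cn/\varepsilon^2$ of them nonzero, and corresponding sums $\Phi'$ and $\Psi'$.

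Writing $\preceq$ when the difference is a sum of squares, we have
$$\Phi'-\Psi'\preceq\Phi-\Psi+\delta(\Phi+\Psi)\preceq\Phi-\Psi+2\delta(\Phi'+\Psi').$$
Now $\Phi'+\Psi'=\sum\lambda'_r(s_r^2+t_r^2)/2$, and $4-s^2=s(2-s)+2(2-s)$. Hence $\Phi-\Psi+8\delta\sum\lambda_r$ has the form of the right-hand side of (1). The only products it uses are $s_rt_r$, $s_r(2-s_r)$ and $t_r(2-t_r)$, for those $r$ with $\lambda_r'>0$. ■

In particular, for a box-constrained problem, $O(n/\varepsilon^2)$ of the bound-factor products suffice for a loss of $1+\varepsilon$ in the semidefinite relaxation.

## 7. Conclusions

For $Cn\le N\le\min\{m/6,n^2\}$, the best selection of $N$ products has a worst-case loss between
$$\frac{cn}{\sqrt{N\log n}}\qquad\text{and}\qquad\frac{Cn\log n}{\sqrt N},$$
with or without the semidefinite constraint. The loss disappears at $N=m$. With the semidefinite constraint on a symmetric polytope, it is at most $1+\varepsilon$ at $N=O(n/\varepsilon^2)$.

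Several matters remain unsettled. The two general bounds differ by a factor of order $(\log n)^{3/2}$, and they do not determine the loss for $n\le N<Cn$ or for $m/6<N<m$. The lower bounds concern products of two affine factors in the original variables. Finally, our selections are built from optimal multipliers of the full relaxation, and it is open whether comparable selections can be found at a much lower cost than solving it.
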